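# The Convergence Rate of Distributional Monte-Carlo Planning with Thompson Sampling: A Disproof and a Short Repair

Claude

*Autonomous unpublished manuscript*

## Abstract

We study CATS and PATS, two Monte-Carlo Tree Search algorithms that combine Dirichlet Thompson sampling with a power mean backup. The main theorem of the paper that introduced them asserts that the root estimate has bias $O(n^{-1})$ after $n$ trajectories. **That theorem is false, so we cannot give a simpler proof of it as stated.** We disprove it and prove corrected statements. First, with this backup no selection rule attains $O(n^{-1})$, even at depth one. Second, at depth $H$ the worst-case rate of CATS and PATS is a negative power of the $(H-1)$-fold logarithm of $n$. Third, two small changes, sparse forced exploration and squared visit counts in the backup, give the full $O(n^{-1})$ rate at every depth and for every power mean. The upper bounds assume unique optimal actions and, for CATS, a grid fine enough to distinguish them. The proofs are elementary and use no result of the original paper.

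## 1 Introduction

Monte-Carlo Tree Search (MCTS) estimates the value of a state by running a bandit algorithm at each node of a look-ahead tree. The paper [1] proposes Categorical and Particle Thompson Sampling (CATS and PATS) for this role. Its Theorems 5 and 6 state that, for every power mean exponent $p\ge1$,

$$\big|\mathbb E[V^\star(s_0)-\widehat V_n(s_0)]\big|=O(n^{-1}).\tag{$*$}$$

There are two obstructions to $(*)$. A bandit must try an inferior action about $\log n$ times, and the backup gives each trial weight $1/n$. In addition, a node that looks inferior is visited only logarithmically often, and these logarithms compose along a path. We turn both obstructions into theorems and then remove them.

**Related work** The selection rules come from Riou and Honda [14], who prove logarithmic regret for i.i.d. rewards; see also [5]. The first obstruction is the change-of-measure argument of Lai and Robbins [12], which we adapt to power means.

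For UCT [11], Shah et al. [16] observed that the polynomial regret tails found in [3] undermine the usual induction over depth. Fan and Glynn [10] study such tails for optimized bandit algorithms. Our hard instance is the chain of Coquelin and Munos [7], with a coin added at the end. They used it to obtain a tower-type delay for UCT, with a proof corrected by Orseau and Munos [13]. The coin turns a long finite delay into a slow asymptotic rate.

Polynomial bonuses lead to $O(n^{-1/2})$ bounds [16, 9]. The closest such work is by Trinh et al. [18], who add a polynomial bonus to categorical and particle Thompson sampling. Chang [6] obtains bias $O(\log n/n)$ by treating whole policies as arms.

We borrow the node-by-node induction from [11, 16], saturated arms from Agrawal and Goyal [2], and sparse forced exploration from Robbins [15]. Favouring the most visited action in the backup goes back at least to Coulom [8], and powers of visit counts are used for move selection in [17]. We know of no earlier proof of Theorems 4 and 5 below.

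**Outline and contribution** Sections 2 and 3 define the problem and the algorithms. Section 4 states three main results.

(i) Theorem 3 disproves $(*)$ for every $p$ and every selection rule.

(ii) Theorem 4 determines the worst-case rate of CATS and PATS, up to the exponent.

(iii) Theorem 5 proves the rate $O(n^{-1})$ for the repaired algorithms.

The proofs are short because one random variable bounds all the noise in the tree. The induction over depth is then deterministic, and no concentration inequality has to be passed from child to parent.

## 2 Setting

Consider a Markov decision process with discount $\gamma\in(0,1]$, finitely many actions per state, and finitely many successors per action. As in the analysis of [1], every trajectory runs from $s_0$ to a fixed depth $H$, unless it terminates earlier. A node is a sequence of states and actions, so the nodes form a finite tree. The playout value at depth $H$ is included in the last reward.

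Rewards are nonnegative. They are scaled so that, from any node, every possible discounted return is at most $1$. All values and estimates below then lie in $[0,1]$. Put $V=0$ at the leaves, and elsewhere

$$Q(s,a)=\mathbb E[r+\gamma V(s')\mid s,a],\qquad V(s)=\max_aQ(s,a).$$

This $V$ is the truncated value $\widetilde V$ of [1]. In our counterexamples all episodes end by depth $H$, so $V=V^\star$.

**Simple regret** The quantity given this name in [1] is the bias

$$R_n=\mathbb E[V(s_0)-\widehat V_n(s_0)].$$

**Local time** Each node and each of its actions has its own independent source of randomness, and a subtree changes only when it is visited. We therefore index the statistics of a node or action by its own number of visits. They are defined for every such number, whether or not the search reaches it.

## 3 Distributional Thompson Sampling in Tree Search

### 3.1 Value Backup

Fix $(s,a)$. Let $(r_i,s_i')_{i\ge1}$ be its i.i.d. rewards and successors, and let $T^{s'}(m)=\#\{i\le m:s_i'=s'\}$. The $i$-th backed-up *target* and the mean of the first $m$ targets are

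$$X_i=r_i+\gamma\widehat V_{T^{s_i'}(i)}(s_i'),\qquad \overline X_m=\frac1m\sum_{i\le m}X_i.\tag{1}$$

The Q-estimate analysed in [1, Lemma 1 and Theorem 3] is

$$\widehat Q_m(s,a)=\frac1m\sum_{i\le m}r_i+\gamma\sum_{s'}\frac{T^{s'}(m)}m\,\widehat V_{T^{s'}(m)}(s').\tag{2}$$

Let $T_a(n)$ count the plays of $a$ during the first $n$ visits to $s$. Put $\widehat V=0$ at the leaves. At other nodes, for fixed $p,q\ge1$, put

$$\widehat V_n(s)=\Big(\sum_aw_a\,\widehat Q_{T_a(n)}(s,a)^p\Big)^{1/p},\qquad w_a=\frac{T_a(n)^q}{\sum_{a'}T_{a'}(n)^q}.\tag{3}$$

Terms with a zero count are omitted. The backup of [1] is the case $q=1$.

### 3.2 Action Selection

Each action keeps a list that starts with $b$ prior points and gains one entry per play.

- **PATS.** The only prior point is $1$, and targets are stored exactly. Set $b=1$ and $\eta=0$.
- **CATS.** The prior points are the atoms $0,1/N,\dots,1$, the fixed grid of [1, Appendix D]. A target that is not an atom is rounded to an adjacent atom. Set $b=N+1$ and $\eta=1/N$.

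The average $c_{a,m}$ of the list after $m\ge1$ plays satisfies

$$|c_{a,m}-\overline X_m|\le\eta+b/m.\tag{4}$$

At each visit, an action with list $y_1,\dots,y_d$ receives the index

$$\phi=\frac{\sum_jE_jy_j}{\sum_jE_j},\tag{5}$$

where the $E_j$ are fresh independent standard exponential variables. An action with the largest index is played. Grouping equal entries shows that (5) is the Dirichlet draw of [1].

**Forcing** The repaired algorithms have one more rule, with an integer parameter $k\ge3$. At a node with $K$ actions, divide the visits into consecutive blocks of length $K$, numbered $0,1,2,\dots$. In blocks $0^k,1^k,2^k,\dots$, play each action once. In all other blocks use (5). We call this *$k$-forcing*.

**Remark 1.** The pseudocode of [1] differs from its analysis in two ways, and neither rescues $(*)$.

First, it backs up the mean of the targets. Theorems 2–4 also hold with $\overline X_m$ in place of $\widehat Q_m$ in (3), and our proofs cover both versions.

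Second, it lets the CATS grid expand and backs up the histogram mean. Theorem 3 covers this too. It allows any selection rule, and in its instances every reward is an endpoint of the expanding grid, so the histogram mean is the empirical mean.

## 4 Theoretical analysis

We first count the mistakes made at one node and then pass to the tree. The letters $C,c$ denote positive constants that may change from line to line. They depend on the instance and the parameters, but not on $n$ or on the random outcome. All proofs are in the appendix.

### 4.1 Non-stationary multi-armed bandit

Consider $K\ge2$ arms with arbitrary targets in $[0,1]$. Fix an arm $\star$, a threshold $\theta\in(0,1)$ and a margin $\varepsilon>0$. Let $S_n=n-T_\star(n)$.

**Definition 1.** A random variable $W\ge1$ is *light* if $\mathbb Ee^{\lambda W}<\infty$ for some $\lambda>0$.

A maximum of finitely many light variables is light, whatever their dependence.

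**Definition 2.** On a given outcome, the arms are *separated after $\tau\ge1$ plays* if, for all $m\ge\tau$,

$$c_{\star,m}\ge\theta+\varepsilon\qquad\text{and}\qquad c_{a,m}\le\theta-\varepsilon\quad(a\ne\star).$$

**Theorem 1.** *For CATS and PATS there is a light $W$ with the following property. Almost surely, if the arms are separated after $\tau$ plays, then for all $n\ge1$:*

*(i) without forcing, $S_n\le e^{C\tau}(W+\log n)$;*

*(ii) with $k$-forcing, $S_n\le C(\tau+W)^kn^{1/k}$.*

The statement holds outcome by outcome, so $\tau$ need not be a stopping time.

### 4.2 Monte-Carlo Tree Search

Our upper bounds use the following assumption.

**Assumption 1.** Every internal node $s$ has an action $\star$ with $Q(s,\star)-Q(s,a)>2\eta$ for all $a\ne\star$.

For PATS this is uniqueness of the optimal action, which [1] also assumes. For CATS it further asks that the grid resolve the gaps.

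Write $e_n(s)=n(\widehat V_n(s)-V(s))$, with $e_0(s)=0$, and

$$M_m(s,a)=\sum_{i\le m}\big(r_i+\gamma V(s_i')-Q(s,a)\big).$$

The summands of $M_m$ are i.i.d., centred, and bounded by $1$ in absolute value.

**Lemma 1.** *For every $(s,a)$ and $m\ge1$,*

$$m(\widehat Q_m-Q)=M_m+\gamma\sum_{s'}e_{T^{s'}(m)}(s'),\qquad m(\overline X_m-Q)=M_m+\gamma\sum_{s'}\sum_{j=1}^{T^{s'}(m)}\frac{e_j(s')}j.$$

Combining Lemma 1 with Theorem 1 controls every node.

**Theorem 2.** *Under Assumption 1 there are a light $W$ and a constant $C\ge1$ with the following property. Set $Z_0=W$ and*

$$Z_{j+1}=e^{CZ_j}\ \text{ without forcing},\qquad Z_{j+1}=CZ_j^{3k}\ \text{ with $k$-forcing}.$$

*Almost surely, at every internal node $s$ of depth $H-j$, for all $a$ and $n\ge1$,*

$$|\widehat Q_n(s,a)-Q(s,a)|\le(Z_j/n)^{1/3},\qquad|\widehat V_n(s)-V(s)|\le(Z_j/n)^{1/3}.$$

*With $k$-forcing, also $S_n\le Z_jn^{1/k}$ at $s$.*

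We now state the main results. The first does not depend on Theorems 1 and 2.

**Theorem 3 (Failure of the claimed rate).** *Let $q=1$ and $p\ge1$. Consider two instances of depth one with two actions. In both, the first action pays $1/2$. The second pays $0$ in one instance and a Bernoulli$(3/4)$ reward in the other. For every selection rule and all large $n$, at least one of the two instances has*

$$R_n\ge\frac{\log n}{20\,p\,n}.$$

*One instance therefore satisfies this for infinitely many $n$, and $(*)$ fails for both CATS and PATS.*

Let $L(x)=\log(1+x)$, and let $L_j$ be its $j$-fold iterate, with $L_0(x)=x$.

**Theorem 4 (Actual rate of CATS and PATS).** *Run CATS or PATS without forcing, with any $p,q\ge1$.*

*(i) Under Assumption 1,*

$$\mathbb E|\widehat V_n(s_0)-V(s_0)|\le C\,(1+L_{H-1}(n))^{-c}.$$

*(ii) Let $H\ge2$, and for CATS let $N\ge3H+4$. There is an instance of depth $H$ satisfying Assumption 1 on which, for all large $n$,*

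$$R_n\ge c\,(1+L_{H-1}(n))^{-C}.$$

Thus no polynomial rate holds even at depth two, and inserting logarithmic factors into $(*)$ does not correct it.

**Theorem 5 (Rate of the repaired algorithms).** *Run CATS or PATS with $k$-forcing and the backup (2)–(3), with any $p,q\ge1$. Under Assumption 1, for all $n\ge1$,*

$$|R_n|\le C\max\{n^{-1},\,n^{-q(1-1/k)}\}.$$

*In particular, $k=3$ and $q=2$ give $|R_n|\le C/n$. The original backup, $q=1$, gives $|R_n|\le Cn^{-1+1/k}$.*

**Remark 2.** Neither change alone gives $O(n^{-1})$. Theorem 3 rules out keeping $q=1$, and Theorem 4(ii) rules out keeping the original selection rule.

**Remark 3.** The argument of [1] fails at several steps. The proofs of its Theorems 1, 2 and 5 treat $\log n/n$ as $O(1/n)$. The first two also apply Markov's inequality with $|\mathbb EX|$ in place of $\mathbb E|X|$. The proof of its Lemma 7 sets the expected absolute value of a fluctuating sum to zero. Its Lemmas 5 and 6 apply i.i.d. estimates from [14] to non-stationary targets.

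## 5 Hard instances

**Chain** Both lower bounds use the following family. Take $\gamma=1$ and

$$1>\mu>v_0>v_1>\dots>v_{H-1}>v_H=0.$$

Each of the nodes $s_0,\dots,s_{H-1}$ has two actions. At $s_h$, *stop* pays $v_h$ and ends the episode. For $h<H-1$, *go* pays $0$ and leads to $s_{h+1}$. At $s_{H-1}$, *go* pays a Bernoulli$(\mu)$ coin and ends the episode. This instance, $\mathcal C_\mu$, has value $\mu$. Let $\mathcal C_0$ be the same instance with the coin replaced by $0$.

Until a coin shows $1$, the planner behaves as it does in $\mathcal C_0$. There, each node passes only logarithmically many of its visits to the next, so the coin is tossed $O(L_H(n))$ times on average. The chance that all these tosses show $0$ produces the bound in Theorem 4(ii).

## 6 Conclusion

The $O(n^{-1})$ guarantee of [1] does not hold for CATS and PATS. Without forcing, the time a node needs to recover from bad luck can be exponential in the time its children need. Forcing makes this dependence polynomial, and squared counts make the forced plays negligible in the backup. Together the two changes give the claimed rate.

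## A Outline

Section B recalls the notation, and Section C proves four elementary lemmas. Section D proves Theorem 1, and Section E proves Theorems 2–5. Section F lists limitations. The disproof of $(*)$ needs only Lemmas 2, 4 and 5 and the proof of Theorem 3.

## B Notations

| Notation | Description |
|---|---|
| $K$ | number of actions at the current node |
| $T_a(n)$, $S_n$ | plays of $a$, and plays of actions other than $\star$, in $n$ visits |
| $b$, $\eta$ | number of prior points, and bound on the rounding error |
| $c_{a,m}$ | average of the list of $a$ after $m$ plays |
| $\phi_{a,t}$ | index of $a$ at visit $t$ |
| $p$, $q$, $k$ | exponents of the power mean, the counts and the forcing schedule |
| $x_\pm$ | $\max\{\pm x,0\}$ |

## C Supporting Lemmas

*Proof of Lemma 1.* In (1) and (2), write each $\widehat V_j(s')$ as $V(s')+e_j(s')/j$, and group the terms by successor. ∎

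The next lemma uses the Azuma–Hoeffding inequality [4]: a martingale with $M_0=0$ and increments in $[-1,1]$ satisfies $\mathbb P(|M_n|\ge x)\le2e^{-x^2/(2n)}$ for $x>0$.

**Lemma 2.** *For such a martingale there is a light $W$ with $|M_n|\le W^{1/3}n^{2/3}$ for all $n$.*

*Proof.* Let $W=\max\{1,\sup_{n\ge1}|M_n|^3/n^2\}$ and $w\ge1$. Since $|M_n|\le n$, only indices $n>w$ can cause $W>w$. For these, $w^{2/3}n^{1/3}\ge(w+n^{1/3})/2$. Hence

$$\mathbb P(W>w)\le\sum_{n>w}2e^{-w^{2/3}n^{1/3}/2}\le2e^{-w/4}\sum_{n\ge1}e^{-n^{1/3}/4}=Ce^{-w/4}.\qquad∎$$

The following bounds are crude forms of standard Dirichlet estimates [14, 5].

**Lemma 3.** *Let $y_1,\dots,y_d\in[0,1]$ have average $\bar y$, and let $\phi$ be given by (5).*

*(a) For $u>0$, both $\mathbb P(\phi\ge\bar y+u)$ and $\mathbb P(\phi\le\bar y-u)$ are at most $e^{-du^2/4}$.*

*(b) If some $y_j=1$, then $\mathbb P(\phi>\theta)\ge(1-\theta)^{d-1}$ for $\theta\in(0,1)$.*

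*Proof.* (a) For the upper tail we may assume $\bar y+u\le1$. Put $x_j=\frac u2(y_j-\bar y-u)$, so that $|x_j|\le u/2\le1/2$ and $\sum_jx_j=-du^2/2$. Then

$$\mathbb P(\phi\ge\bar y+u)=\mathbb P\Big(\sum_jx_jE_j\ge0\Big)\le\mathbb Ee^{\sum_jx_jE_j}=\prod_j\frac1{1-x_j}\le e^{\sum_j(x_j+x_j^2)}\le e^{-du^2/4}.$$

For the lower tail, replace $y_j$ by $1-y_j$.

(b) The case $d=1$ is clear. Otherwise $\phi\ge E_j/\sum_iE_i$, and this ratio has the Beta$(1,d-1)$ law. ∎

**Lemma 4.** *The weights in (3) satisfy $w_a\le(KT_a(n)/n)^q\le K^qT_a(n)/n$. For $x_a\in[0,1]$ and $v\in(0,1]$, the power mean $P=(\sum_aw_ax_a^p)^{1/p}$ satisfies*

$$(P-v)_\pm\le p\,v^{1-p}\sum_aw_a(x_a-v)_\pm .$$

*Proof.* Some count is at least $n/K$, which gives the first claim. For $y\ge0$ we have $(y-1)_\pm\le(y^p-1)_\pm$. Taking $y=P/v$ gives

$$v^{p-1}(P-v)_\pm\le(P^p-v^p)_\pm\le\sum_aw_a(x_a^p-v^p)_\pm.$$

Finally, $x\mapsto x^p$ is increasing and $p$-Lipschitz on $[0,1]$. ∎

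## D Convergence of CATS and PATS in Non-stationary multi-armed bandits

*Proof of Theorem 1.* Draw indices in every round, and ignore them in forced rounds. Let $\pi_t$ be the probability that $\phi_{\star,t}>\theta$, given the earlier rounds. There is a light $W$ such that, for all $a$ and $t$,

$$\big(b+T_a(t-1)\big)\big(\phi_{a,t}-c_{a,T_a(t-1)}\big)^2\le4(W+2\log t),\tag{6}$$

$$\sum_{i\le t}\big(\pi_i-\mathbf 1\{\phi_{\star,i}>\theta\}\big)\le W^{1/3}t^{2/3}.\tag{7}$$

Indeed, by Lemma 3(a) applied conditionally on the past, (6) with a number $w$ in place of $W$ fails with probability at most $2e^{-w}t^{-2}$. Summing over $a$ and $t$ gives a light variable for (6). Lemma 2 gives one for (7), and we take their maximum.

Now fix an outcome on which the arms are separated after $\tau$ plays. Put

$$\ell(t)=\lceil\tau+8\varepsilon^{-2}(W+\log t)\rceil.$$

By (6) and separation,

$$T_a(t-1)\ge\ell(t)\quad\Longrightarrow\quad\begin{cases}\phi_{a,t}>\theta&\text{if }a=\star,\\ \phi_{a,t}<\theta&\text{if }a\ne\star.\end{cases}\tag{8}$$

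(i) Consider rounds $1,\dots,n$. Call an arm *saturated* once it has been played $\ell=\ell(n)$ times. At most $K\ell$ rounds play an unsaturated arm. Let $\sigma\le n$ be the last of these $n$ rounds that begins with $\star$ unsaturated.

By (8), a saturated arm other than $\star$ cannot be played when $\phi_{\star,t}>\theta$. So every round $t\le\sigma$ with $\phi_{\star,t}>\theta$ plays an unsaturated arm. For $\sigma<t\le n$ we always have $\phi_{\star,t}>\theta$, so the arm played is $\star$ or is unsaturated. Therefore

$$\sum_{t\le\sigma}\mathbf 1\{\phi_{\star,t}>\theta\}\le K\ell,\qquad S_n\le\sigma+K\ell.$$

The number $\pi_t$ is a function of the current list of $\star$. If $T_\star(t-1)<\tau$, Lemma 3(b) gives $\pi_t\ge(1-\theta)^{b+\tau}$. Otherwise separation and Lemma 3(a) give $\pi_t\ge1-e^{-\varepsilon^2/4}$. Thus $\pi_t\ge\rho:=e^{-C\tau}$ for all $t$, and (7) yields

$$\rho\sigma\le K\ell+W^{1/3}\sigma^{2/3}.$$

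One of the two terms on the right is at least $\rho\sigma/2$, so $\sigma\le2K\ell/\rho+8W/\rho^3$. Since $\ell\le C\tau(W+\log n)$, this proves (i).

(ii) At most $2Kn^{1/k}$ of the first $n$ rounds are forced. Suppose round $t$ is unforced and exactly $i$ forced blocks precede it. Its block number is less than $i^k$, so $t\le Ki^k$. Every arm has therefore been played at least $(t/K)^{1/k}$ times.

Because $8\varepsilon^{-2}\log t\le\frac12(t/K)^{1/k}+C$, this number is at least $\ell(t)$ once $t\ge C(\tau+W)^k$. From then on, by (8), every unforced round plays $\star$. Hence $S_n\le C(\tau+W)^k+2Kn^{1/k}$. ∎

## E Convergence of CATS and PATS in Monte-Carlo Tree Search

*Proof of Theorem 2.* At each node with at least two actions, let $\Delta$ be the difference of the two largest Q-values and $\theta$ their midpoint. Put $\varepsilon=(\Delta/2-\eta)/2>0$. Let $W$ be the maximum of the variables given by Theorem 1 at these nodes and by Lemma 2 for all the martingales $M(s,a)$. The tree is finite, so $W$ is light.

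We argue upwards from the leaves, where the error is zero. Suppose that $|e_m(s')|\le Z^{1/3}m^{2/3}$ for all $m$ and all children $s'$ of $s$, where $Z=Z_j\ge W$. Lemma 1 and the bound $\sum_{i\le m}i^{-1/3}\le\frac32m^{2/3}$ give

$$|\widehat Q_m(s,a)-Q(s,a)|\le C(Z/m)^{1/3},\qquad|\overline X_m-Q(s,a)|\le C(Z/m)^{1/3}.\tag{9}$$

If $s$ has one action, then $S_n=0$ and (9) already bounds the error of $\widehat V_n(s)$.

Otherwise, (4) and (9) give $|c_{a,m}-Q(s,a)|\le\eta+\varepsilon$ for $m\ge CZ$. So the arms are separated after $CZ$ plays. By Theorem 1,

$$S_n\le e^{CZ}n^{2/3}\ \text{ without forcing},\qquad S_n\le CZ^kn^{1/k}\ \text{ with $k$-forcing}.$$

Apply Lemma 4 with $v=V(s)\ge\Delta>0$. Using (9) for $\star$ and the trivial bound $1$ for the other actions, we get

$$|\widehat V_n(s)-V(s)|\le\frac Cn\big(Z^{1/3}T_\star(n)^{2/3}+S_n\big).$$

None of these constants depends on $Z$. All the claims at $s$ therefore hold with $Z_{j+1}$, provided the constant in its definition is large enough. ∎

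The next lemma serves both lower bounds. A selection rule may be any function of the observed history and of independent internal randomness. We write $\mathbb E_0$ for expectation in $\mathcal C_0$.

**Lemma 5.** *Let $G$ be the number of plays of go at $s_{H-1}$ during the first $n$ trajectories. For every selection rule and all $p,q\ge1$, the bias in $\mathcal C_\mu$ satisfies*

$$R_n\ge(\mu-v_0)(1-\mu)^{\mathbb E_0G}-Cn^{-1/3}.$$

*Proof.* Run the planner on $\mathcal C_0$ and $\mathcal C_\mu$ with the same internal randomness, and take $G$ from the run on $\mathcal C_0$. Then $G$ is independent of the coins. If the first $G$ coins show $0$, the two runs coincide and $\widehat V_n(s_0)\le v_0$. This event has probability $\mathbb E_0(1-\mu)^G$. By Jensen's inequality, in $\mathcal C_\mu$,

$$\mathbb E\big(\widehat V_n(s_0)-\mu\big)_-\ge(\mu-v_0)(1-\mu)^{\mathbb E_0G}.$$

It remains to bound the positive part. By Lemma 2, there is a light $W$ such that the mean of the first $m$ coins is at most $\mu+(W/m)^{1/3}$ for all $m$.

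Suppose the estimate of *go* at $s_h$ after $m$ plays is at most $\mu+C(W/m)^{1/3}$ for all $m$. The estimate of *stop* is $v_h<\mu$. Lemma 4 with $v=\mu$ then gives, for all $j$,

$$\big(\widehat V_j(s_h)-\mu\big)_+\le\frac Cj\,W^{1/3}T_{\rm go}(j)^{2/3}\le C(W/j)^{1/3}.$$

The estimate of *go* at $s_{h-1}$ is $\widehat V_m(s_h)$, or $\frac1m\sum_{j\le m}\widehat V_j(s_h)$ in the version of Remark 1. In either case it obeys a bound of the same form. By induction, $\mathbb E(\widehat V_n(s_0)-\mu)_+\le Cn^{-1/3}$. ∎

*Proof of Theorem 3.* The two instances are $\mathcal C_0$ and $\mathcal C_\mu$ with $H=1$, $v_0=1/2$ and $\mu=3/4$. In $\mathcal C_0$,

$$\widehat V_n=\tfrac12(1-G/n)^{1/p}\le\tfrac12-\frac G{2pn}.$$

If $\mathbb E_0G\ge\frac1{10}\log n$, the claimed bound holds in $\mathcal C_0$. Otherwise $4^{-\mathbb E_0G}\ge n^{-1/7}$, and Lemma 5 gives $R_n\ge\frac14n^{-1/7}-Cn^{-1/3}$ in $\mathcal C_\mu$. For large $n$ this exceeds the claimed bound. ∎

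*Proof of Theorem 4.* Each $L_j$ is increasing and concave and vanishes at $0$. It is therefore subadditive and satisfies $L_j(Cx)\le CL_j(x)$ for $C\ge1$. We also use $L(x)\le x$ and $e^{L_H(n)}=1+L_{H-1}(n)$.

(i) In Theorem 2 we have $L(Z_{j+1})\le CZ_j$, so $L_H(Z_H)\le CW$ by induction. Also $L(\sqrt n)\ge L(n)/2$, so $L_H(\sqrt n)\ge L_H(n)/2$. Hence $Z_H>\sqrt n$ implies $W\ge cL_H(n)$. Since $W$ is light,

$$\mathbb E|\widehat V_n(s_0)-V(s_0)|\le n^{-1/6}+\mathbb P(Z_H>\sqrt n)\le n^{-1/6}+Ce^{-cL_H(n)}.$$

As $L_{H-1}(n)\le n$, both terms have the required form.

(ii) Take the chain with $v_h=3(H-h)/N$ and $\mu=3(H+1)/N$. For PATS, use $N=3H+4$ in these formulas. All gaps in $\mathcal C_\mu$ are at least $3/N$, so Assumption 1 holds.

Consider node $s_h$ in $\mathcal C_0$. Every stored target of *stop* equals $v_h$, and every stored target of *go* is at most $v_{h+1}$. Rounding preserves both facts because the $v_h$ are atoms. Take $\star=\textit{stop}$, $\theta=(v_h+v_{h+1})/2$ and $\varepsilon=1/N$. The prior points move a list average by at most $b/m$, so the arms are separated after the deterministic number $\tau=2Nb$ of plays.

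Let $n_h$ be the number of visits to $s_h$ during the first $n$ trajectories, and put $n_H=G$. Let $W$ be the maximum of the variables of Theorem 1 over the $H$ nodes. Theorem 1(i) gives

$$n_{h+1}\le C\big(W+L(n_h)\big).$$

Starting from $n_0=n$, induction yields $n_h\le C(W+L_h(n))$. Thus $\mathbb E_0G\le C(1+L_H(n))$. By Lemma 5, in $\mathcal C_\mu$,

$$R_n\ge c\,(1+L_{H-1}(n))^{-C}-Cn^{-1/3}.$$

For $H\ge2$ the last term is negligible compared with the first. ∎

*Proof of Theorem 5.* Let $Z=Z_H$ be given by Theorem 2. With forcing, $Z$ is a constant times a power of $W$, so all its moments are finite. Put $g(n)=\max\{1,n^{1-q(1-1/k)}\}$, which is nondecreasing.

At an internal node $s$, write $\widehat Q_\star=\widehat Q_{T_\star(n)}(s,\star)$ and define

$$D_n(s)=e_n(s)-T_\star(n)\big(\widehat Q_\star-V(s)\big),$$

where the last term is $0$ if $T_\star(n)=0$. We claim that, for all $n$,

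$$|D_n(s)|\le CZ^{q+1}g(n).\tag{10}$$

If $s$ has one action, then $D_n(s)=0$. Otherwise $V(s)>0$. By Theorem 2 and $k\ge3$, there is a constant $C_0$ such that, for $n\ge C_0Z^{3/2}$,

$$S_n\le Zn^{1/3}\le n/2,\qquad|\widehat Q_\star-V(s)|\le(2Z/n)^{1/3}\le V(s)/2.$$

For $n<C_0Z^{3/2}$, (10) follows from $|D_n(s)|\le2n$. For larger $n$, write

$$D_n(s)=n\big(\widehat V_n(s)-\widehat Q_\star\big)+S_n\big(\widehat Q_\star-V(s)\big).$$

The second term is at most $2Z^{4/3}$ in absolute value. For the first, apply Lemma 4 with $v=\widehat Q_\star\ge V(s)/2$. The action $\star$ contributes nothing, so

$$n\,|\widehat V_n(s)-\widehat Q_\star|\le Cn\sum_{a\ne\star}w_a\le Cn(S_n/n)^q\le CZ^qg(n).$$

This proves (10).

Now let $n_s\le n$ be the number of visits to $s$ during the first $n$ trajectories. By Lemma 1,

$$e_{n_s}(s)=D_{n_s}(s)+M_{T_\star(n_s)}(s,\star)+\gamma\sum_{s'}e_{n_{s'}}(s'),$$

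where $s'$ ranges over the children of $s$ under $\star$.

The middle term has mean zero. Indeed, it is the sum over $i\le n$ of the $i$-th centred summand of $M(s,\star)$ times $\mathbf 1\{T_\star(n_s)\ge i\}$. Whether the $i$-th play takes place is decided before its reward and successor are drawn, so the two factors are independent.

Since (10) holds for all indices at once, it applies at the random index $n_s$. Therefore

$$|\mathbb Ee_{n_s}(s)|\le Cg(n)+\sum_{s'}|\mathbb Ee_{n_{s'}}(s')|.$$

Induction from the leaves gives $n|R_n|=|\mathbb Ee_n(s_0)|\le Cg(n)$. ∎

## F Limitations

**Scope of the repair.** Theorem 5 concerns modified algorithms, the estimator (2), and the truncated value $V$. For CATS it uses a fixed grid that resolves the gaps. Its exploration guarantee comes from forcing, so it does not show an advantage of Thompson sampling over other selection rules.

**Bias and absolute error.** The appendix of [1] restates $(*)$ with the absolute value inside the expectation. That version remains false after the repair. With one action paying a fair coin, $\widehat V_n$ is a sample mean, and its expected absolute error has order $n^{-1/2}$.

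**Constants.** The constants depend on the instance and can grow very quickly with $H$. We do not determine the best exponents in Theorem 4. For $H=p=q=1$, the regret bound of [14] gives PATS the sharper bias bound $O(\log n/n)$.
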